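\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{On the properness of D-calibration with competing risks:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CR D-calibration, introduced by \citet{alberge2026}, checks the probabilities
predicted by a competing-risks model against censored outcomes. Their properness
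theorem says that this measure is zero for the true model and tends to zero for
marginally consistent estimators. We derive both parts from one elementary
inequality: the bias of a calibration bucket is at most the uniform error of the
incidence curve plus that of the survival curve. The proof takes a few lines, and
it also gives a rate. The asymptotic part uses marginally independent censoring, a
hypothesis that appears in the original proof but not in the original statement.
We show that this part is false without it.
\end{abstract}

\section{INTRODUCTION: \emph{ONE} INEQUALITY IS ENOUGH}

\textit{If a model predicts the right risks, will it look calibrated when some
patients leave the study early?} A calibration measure is of little use unless the
answer is yes. With several competing causes, the question is not immediate, since
censoring hides both the time and the cause of the event. The CR D-calibration of
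\citet{alberge2026} gives each censored patient a fractional weight for each
cause. Their Theorem~1 justifies this choice: the true model is calibrated, and a
marginally consistent estimator becomes so in the limit.

The original proof treats these two claims separately. For the first, it
establishes a probability integral transform given the cause, splits a bucket
$[a,b]$ into three probabilities, derives the law of the event among survivors,
and evaluates two of the three pieces by nested conditional expectations. For the
second, it applies dominated convergence to the estimated curves. The passage from
the curves to the buckets is left implicit, although a bucket is discontinuous in
the curves and divides by a survival probability that can approach zero.

Both claims come down to the identity
\begin{equation}\label{eq:split}
  \min(u,f)+(u-f)_+=u, \qquad\text{where } z_+=\max(z,0).
\end{equation}
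Fix the censoring time. Let $f$ be the predicted incidence at that time and $u$
the mass that the bucket should receive. Up to the error of the model, observed
patients supply $\min(u,f)$ and censored patients supply $(u-f)_+$.

\paragraph{Contributions}
\begin{itemize}
  \item We prove the exact and asymptotic parts of the properness theorem with a
  single computation (Lemma~\ref{lem:main}). It needs no inverse function, no law
  conditional on the cause or on survival, and no limit inside a bucket. It covers
  flat incidence curves, step-function estimators and vanishing survival
  probabilities, and it yields an explicit error bound.
  \item We make explicit the hypotheses on which the original argument relies, and
  give a counterexample for each one that is absent from the original statement
  (Section~\ref{sec:examples}).
\end{itemize}

\section{BACKGROUND}

\subsection{Problem formulation: outcomes and models}

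An individual has covariates $\X$, an event time $T^*\in[0,\infty)$, a cause
$\Delta^*\in\{1,\dots,K\}$ and a censoring time $C\in[0,\infty]$. Finiteness of
$T^*$ belongs to the setting in which \citet{alberge2026} define their measure. We
record $T=\min(T^*,C)$ and $\Delta=\Delta^*\one\{T^*<C\}$. Throughout, $\|\cdot\|$
is the supremum norm over $t\in[0,\infty]$.

\begin{definition}[\emph{Oracle and models}]\label{def:model}
The \emph{oracle} consists of the cumulative incidence functions (CIFs) and the
survival function
\[
  F_k(t\mid\x)=\P(T^*\le t,\ \Delta^*=k\mid\X=\x),\qquad S=1-\sum_{k=1}^K F_k .
\]
Their averages over $\X$ are written $F_k(t)$ and $S(t)$. A \emph{model} is a
measurable family of nondecreasing functions
$\hat F_k(\cdot\mid\x):[0,\infty]\to[0,1]$ such that
$\hat S=1-\sum_k\hat F_k\ge0$. An estimator $(\hat F^n)_n$ is \emph{marginally
consistent} if each $\hat F^n$ is a model that does not depend on $\x$, and
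$\hat F^n_k(t)\to F_k(t)$ for every $k$ and every finite $t$, in probability or
almost surely.
\end{definition}

In any model, including the oracle, a CIF rises by no more than the survival
function falls:
\begin{equation}\label{eq:rise}
  0\le \hat F_k(t\mid\x)-\hat F_k(s\mid\x)\le \hat S(s\mid\x)-\hat S(t\mid\x),
  \qquad s\le t\le\infty .
\end{equation}

We use the four assumptions of the original theorem.

\begin{assumption}[\emph{Continuity}]\label{ass:cont}
The oracle CIFs are continuous on $\mathbb R$. Equivalently, $T^*$ has no atom
given $\X$.
\end{assumption}

\begin{assumption}[\emph{Non-informative censoring}]\label{ass:cens}
$(T^*,\Delta^*)\indep C\mid\X$.
\end{assumption}

\begin{assumption}[\emph{Sampling}]\label{ass:iid}
Individuals are i.i.d. A fitted model is therefore treated as fixed in
expectations over a new individual.
\end{assumption}

\begin{assumption}[\emph{Every cause is possible}]\label{ass:pos}
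$F_k(\infty\mid\X)>0$ almost surely, for every $k$.
\end{assumption}

\citet{alberge2026} write Assumption~\ref{ass:cens} with $T^*$ alone, but apply it
to the pair $(T^*,\Delta^*)$ in their Appendix~D.2. The pair is needed
(Section~\ref{sec:examples}).

\subsection{Related work}

\paragraph{D-calibration with a single cause}
The measure is due to \citet{haider2020}, who show that the true survival curve is
calibrated under censoring and discuss the asymptotic calibration of the
Kaplan--Meier estimator. \citet[Appendix~C]{goldstein2020} also justify the
treatment of censored patients. Spreading a censored patient's mass over later
times goes back to the self-consistency principle of \citet{efron1967}.

\paragraph{Fixing the censoring time}
The argument closest to ours is that of \citet[Section~3.3 of the arXiv
version]{li2021}. To show that randomized survival probabilities are uniform under
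the true model, they condition on $C=c$ and add the observed and censored
contributions. For $K=1$ and the oracle, our computation is essentially theirs
with the randomization averaged out. \citet{jonkers2026} use the same conditioning
for scoring rules. What we add is that, with any number of causes, the computation
can be done for an \emph{arbitrary} model with a controlled error. This removes
the need for a separate asymptotic analysis of the buckets.

\paragraph{From pointwise to uniform consistency}
Distribution functions that converge pointwise to a continuous distribution
function converge uniformly \citep{polya1920}. We use the standard grid proof of
this fact, written out for CIFs.

\section{PROPERNESS IN COMPETING-RISKS SETTINGS}

\subsection{The calibration measure}

The following is Definition~3.1 of \citet{alberge2026}, with the ratios inside the
indicators cleared of their denominators.

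\begin{definition}[CR D-calibration]\label{def:dcal}
Given a model, a cause $k$ and $\rho\in[0,1]$, set
\[
  u=\rho\,\hat F_k(\infty\mid\X),\qquad
  w=\frac{\bigl(u-\hat F_k(C\mid\X)\bigr)_+}{\hat S(C\mid\X)},
\]
with $0/0=0$. The buckets are
\[
  B^k_{[0,\rho]}
  =\underbrace{\one\{\hat F_k(T\mid\X)\le u,\ \Delta=k\}}_{\text{observed term}}
  +\underbrace{w\,\one\{C\le T^*\}}_{\text{censored term}},
\]
and $B^k_{[a,b]}=B^k_{[0,b]}-B^k_{[0,a]}$ for $0<a<b\le1$. The measure of order
$\alpha\ne0$ is
\[
  D^{CR}_\alpha=\sum_{k=1}^K
  \Bigl(\int_0^1\bigl|b^k_{[0,\rho]}-\rho\bigr|^\alpha\,d\rho\Bigr)^{1/\alpha},
  \qquad
  b^k_{[0,\rho]}=\frac{\E\,B^k_{[0,\rho]}}{\E\,\hat F_k(\infty\mid\X)} .
\]
We set $D^{CR}_\alpha=\infty$ if some $\E\,\hat F_k(\infty\mid\X)$ is zero.
\end{definition}

By \eqref{eq:rise} with $s=C$ and $t=\infty$, the numerator of $w$ is at most its
denominator. Hence
\begin{equation}\label{eq:weight}
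  0\le w\le1 .
\end{equation}
The order $\alpha$ will play no role, because our bounds are uniform in $\rho$ and
a power mean never exceeds the supremum.

\subsection{The theorem and its consequences}

\begin{theorem}[Properness; \citealp{alberge2026}]\label{thm:main}
Let Assumptions~\ref{ass:cont}--\ref{ass:pos} hold, and fix any order $\alpha$.
\begin{enumerate}
  \item[(i)] For the oracle, every $k$ and all $0\le a<b\le1$,
  \[
    \E\bigl(B^k_{[a,b]}\mid\X\bigr)=(b-a)\,F_k(\infty\mid\X)
    \quad\text{almost surely.}
  \]
  Thus the oracle attains the minimum value $D^{CR}_\alpha=0$.
  \item[(ii)] If $(T^*,\Delta^*)\indep C$, every marginally consistent estimator
  satisfies $D^{CR}_\alpha(\hat F^n)\to0$, in the mode of convergence in which it
  is consistent.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Fix $\X$ and $C=c$. The mean of the observed term is within $\|\hat F_k-F_k\|$ of
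$\min(u,\hat F_k(c))$. The mean of the censored term is within $\|\hat S-S\|$ of
$(u-\hat F_k(c))_+$. These two values add up to $u$. The errors are zero for the
oracle and tend to zero for a consistent estimator. Appendix~\ref{app:proofs}
contains the complete proof.
\end{proof}

The unconditional independence in (ii) is not listed in the original statement.
\citet[Appendix~D.2]{alberge2026} introduce it in the course of their proof, and
Section~\ref{sec:examples} shows that it cannot be removed.

\paragraph{A rate}
Under the hypotheses of (ii), the proof gives, for every model that does not
depend on $\x$,
\begin{equation}\label{eq:rate}
  D^{CR}_\alpha\le\sum_{k=1}^K
  \frac{\|\hat F_k-F_k\|+\|\hat S-S\|}{\hat F_k(\infty)} .
\end{equation}
Any uniform rate of estimation is therefore also a rate of calibration. The
estimator of \citet{aalen1978} is a model in the sense of
Definition~\ref{def:model}. It obeys \eqref{eq:rate}, and (ii) applies to it
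whenever it is consistent.

\paragraph{Models with covariates}
Conditional independence does suffice for an estimator of the conditional CIFs.

\begin{corollary}[Conditional consistency]\label{cor:cond}
Let Assumptions~\ref{ass:cont}--\ref{ass:pos} hold. Suppose that, for almost every
$\x$, the fitted models satisfy $\hat F^n_k(t\mid\x)\to F_k(t\mid\x)$ in
probability for all $k$ and all finite $t$. Then $D^{CR}_\alpha(\hat F^n)\to0$ in
probability.
\end{corollary}

The proof is in Appendix~\ref{app:cond}.

\section{CAN THE HYPOTHESES BE DROPPED?}\label{sec:examples}

Our formulation spells out four points on which the original statement is silent
or ambiguous. Each is needed. In the examples, $T^*$ is marginally uniform on
$[0,1]$, so $C=1$ means no censoring. None of them is used in the proof.

\paragraph{Part (ii) needs unconditional independence}
Let $K=1$ and let $\X$ be uniform on $\{0,1\}$, with $F_1(t\mid0)=t^2$ and
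$F_1(t\mid1)=2t-t^2$ on $[0,1]$. Set $C=0$ if $\X=0$ and an independent fair coin
shows heads, and $C=1$ otherwise. Assumptions~\ref{ass:cont}--\ref{ass:pos} hold.
The exact marginal $\hat F^n_1(t)=t$ is marginally consistent. Its bucket equals
$\rho$ when $C=0$ and $\one\{T^*\le\rho\}$ when $C=1$, so
\[
  b^1_{[0,\rho]}=\tfrac14\rho+\tfrac14\rho^2+\tfrac12(2\rho-\rho^2)
  =\rho+\tfrac14\rho(1-\rho).
\]
Thus $D^{CR}_2(\hat F^n)$ is a positive constant.

\paragraph{Independence must include the cause}
Take $K=2$ and no covariates. Let $\Delta^*$ be uniform on $\{1,2\}$ and
independent of $T^*$, and set $C=\Delta^*-1$. Then $T^*\indep C$. The oracle
bucket is $B^1_{[0,\rho]}=\frac\rho2\one\{\Delta^*=1\}$. Its mean is $\rho/4$,
whereas $\rho F_1(\infty)=\rho/2$.

\paragraph{A correct average prediction is not enough}
As in the original proof, a marginally consistent estimator here ignores $\x$. To
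see why, take $K=1$, $C=1$, and $\X$ uniform on $\{0,1\}$ and independent of
$T^*$. The predictions $\hat F_1(t\mid0)=t^2$ and $\hat F_1(t\mid1)=2t-t^2$
average to the true marginal. Yet
$b^1_{[0,\rho]}=\frac12(\sqrt\rho+1-\sqrt{1-\rho})$, a continuous function equal
to $2/5$ at $\rho=9/25$. Hence $D^{CR}_2>0$.

\paragraph{The survival curve must be tied to the CIFs}
Take $K=1$, no covariates, and $C$ uniform on $[0,1]$ and independent of $T^*$.
Let $\hat F^n_1=F_1$, but use a separate survival estimate $\hat S^n$, equal to
$S$ up to time $1-1/n$ and to $S/n^4$ afterwards. Both curves are uniformly
consistent. However,
\[
  b^1_{[0,\rho]}-\rho=(n^4-1)\int_{1-1/n}^1(\rho-c)_+\,dc ,
\]
so $D^{CR}_2\ge D^{CR}_1=(n^4-1)/(6n^3)\to\infty$.

\section{DISCUSSION AND CONCLUSION}

\paragraph{Limitations}
Like the original theorem, our results concern the population measure, and do not
address the sampling error of a finite calibration set. Part (ii) takes
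consistency at every finite time as a hypothesis, which can fail when follow-up is
too short to identify the whole curve.

\paragraph{Conclusion}
At a fixed censoring time, the censored term of a bucket supplies the mass that
the observed term misses. Since the weight of a censored patient is at most one,
errors in the model are not amplified. These two facts give both the exact and the
asymptotic properness of CR D-calibration.

\appendix
\section*{SUPPLEMENTARY MATERIALS}

\section{PROOFS}\label{app:proofs}

\subsection{The mean of a bucket}

\begin{lemma}[Bucket inequality]\label{lem:main}
Under Assumptions~\ref{ass:cont} and~\ref{ass:cens}, for every model, cause $k$
and $\rho\in[0,1]$, almost surely
\[
  \bigl|\E(B^k_{[0,\rho]}\mid\X)-\rho\,\hat F_k(\infty\mid\X)\bigr|
  \le
  \underbrace{\|\hat F_k(\cdot\mid\X)-F_k(\cdot\mid\X)\|}_{\varepsilon}
  +\underbrace{\|\hat S(\cdot\mid\X)-S(\cdot\mid\X)\|}_{\eta}.
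\]
\end{lemma}

\begin{proof}
Condition on $\X=\x$ and $C=c$, and drop $\x$ from the notation. Now $u$ and $w$
are constants and, by Assumption~\ref{ass:cens}, the CIFs of $(T^*,\Delta^*)$ are
still the $F_k$.

\emph{Observed term.} For $v\ge0$, continuity makes
$\{t\in[0,c]:F_k(t)\le v\}$ an interval $[0,q]$ with $F_k(q)=\min(v,F_k(c))$. As
$T^*$ has no atom,
\[
  \P\bigl(F_k(T^*)\le v,\ T^*<c,\ \Delta^*=k\bigr)=\min\bigl(v,F_k(c)\bigr).
\]
Since
$\{F_k\le u-\varepsilon\}\subseteq\{\hat F_k\le u\}\subseteq\{F_k\le u+\varepsilon\}$,
the mean of the observed term lies between $\min(u-\varepsilon,F_k(c))$ and
$\min(u+\varepsilon,F_k(c))$, the lower bound being trivial if $u<\varepsilon$. It
is therefore within $\varepsilon$ of $\min(u,\hat F_k(c))$.

\emph{Censored term.} Its mean is $wS(c)$. By \eqref{eq:weight}, this is within
$\eta$ of $w\hat S(c)=(u-\hat F_k(c))_+$.

By \eqref{eq:split}, the mean of the bucket is within $\varepsilon+\eta$ of $u$.
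Average over $c$.
\end{proof}

\subsection{Properness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For the oracle, $\varepsilon=\eta=0$, so
$\E(B^k_{[0,\rho]}\mid\X)=\rho F_k(\infty\mid\X)$. Subtraction gives the formula
for $[a,b]$. Averaging over $\X$ and dividing by $F_k(\infty)>0$ gives
$b^k_{[0,\rho]}=\rho$, hence $D^{CR}_\alpha=0$.

(ii) Here $T^*$ has no atom and $(T^*,\Delta^*)\indep C$, so the lemma applies
with a constant in place of $\X$. Dividing by $\hat F_k(\infty)$ gives
\eqref{eq:rate}. It now suffices to show that $\|\hat F^n_k-F_k\|\to0$ for all
$k$, since then $\|\hat S^n-S\|\to0$ and $\hat F^n_k(\infty)\to F_k(\infty)>0$.

This is P\'olya's grid argument. Fix $m$ and cut $[0,\infty]$ into $m$ cells at
finite times $0=t_0<\dots<t_{m-1}$ with $S(t_j)=1-j/m$. By consistency,
$e_n=\max_{k,j}|\hat F^n_k(t_j)-F_k(t_j)|\to0$. On each cell, $S$ falls by $1/m$
and $\hat S^n$ by at most $1/m+2Ke_n$ (on the last cell, use $\hat S^n\ge0$). By
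\eqref{eq:rise}, the increments of $F_k$ and $\hat F^n_k$ from the left end of a
cell both lie in $[0,\,1/m+2Ke_n]$. Therefore
\[
  \|\hat F^n_k-F_k\|\le 1/m+(2K+1)\,e_n .
\]
Let $n\to\infty$ and then $m\to\infty$. The bound holds for every training sample,
so it covers both modes of convergence.
\end{proof}

\subsection{Models with covariates}\label{app:cond}

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
Fix $k$, and let $r_n(\x)\le2$ be the right-hand side of Lemma~\ref{lem:main} for
$\hat F^n$. The grid argument, applied at a fixed $\x$, shows that $r_n(\x)\to0$
in probability for almost every $\x$. By Fubini's theorem and bounded convergence,
$R_n=\E_{\X}\,r_n(\X)$ tends to zero in mean over the training sample, hence in
probability. We have $\E_{\X}\hat F^n_k(\infty\mid\X)\ge F_k(\infty)-R_n$. When
$R_n<F_k(\infty)$, the lemma thus gives
\[
  \sup_{\rho\in[0,1]}\bigl|b^k_{[0,\rho]}-\rho\bigr|
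  \le\frac{R_n}{F_k(\infty)-R_n},
\]
which tends to zero in probability.
\end{proof}

\end{document}
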